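# A nearly quadratic gap in the geometric approach to learning Bayesian nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a Bayesian network (BN) structure over $n$ variables amounts to minimizing a linear function over the *standard imset polytope*. Up to sign, this function is the score of a structure minus the score of the full graph. Studený and Vomlel proposed a list of linear constraints for the polytope and suggested extending the list should it prove incomplete. We determine, up to a polylogarithmic factor, the worst ratio of the relaxed optimum to the true one when parent sets are unrestricted. The ratio is at most $\binom n2$ and at least $\Omega(n^2/\log^{10}n)$. The lower bound persists after adding *every* valid inequality with integer coefficients of absolute value at most $2^{2^{n/3}}$, whether written for standard imsets, characteristic imsets or family variables. It also holds for the BIC score on binary databases of unrestricted length.

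*Keywords:* Structural learning Bayesian nets; Standard imset; Polytope; Integrality gap; Martingale

## 1. Motivation

A score equivalent and decomposable quality criterion can be written as
$$\mathcal Q(G,D)=s_D-\langle t_D,u_G\rangle ,$$
where $u_G$ is the standard imset of an acyclic directed graph $G$ and $t_D$ is the data vector of a database $D$ [9]. The full graph has $u_G=0$. Thus $-\langle t_D,u_G\rangle$ is the improvement of $G$ over the saturated model. The best structure is found by minimizing $\langle t_D,\cdot\rangle$ over the convex hull $\mathsf P$ of standard imsets.

To use linear programming here, one needs inequalities for $\mathsf P$. Studený and Vomlel [11] gave three groups of them, (A)–(C), and conjectured that they describe $\mathsf P$. They also anticipated that further constraints might have to be added.

Their list is a strong one. Studený and Haws [10] proved that its only integral solutions are standard imsets, and that it is tighter than the cluster relaxation of [7]. Group (B) includes the generalized cluster inequalities used in solvers [5]. The conjecture nevertheless fails for five variables. To our knowledge the first counterexample is due to Orlinskaya; see [5, Section 12].

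A counterexample leaves two questions open. How wrong can the resulting linear program be? Can the list be repaired by further inequalities of a manageable form? We answer both for a large number $n$ of variables.

- The program can overstate the best improvement by a factor $\Omega(n^2/\log^{10}n)$, and never by more than $\binom n2$ (Theorem 1). Some solution of (A)–(C) behaves like a graph with nearly $n^2$ missing arrows, while every graph compatible with it misses only $O(\log^4n)$.
- The same bounds hold after all valid inequalities with integer coefficients up to $2^{2^{n/3}}$ are added (Theorem 2). This covers any list whose coefficients have polynomially many digits, however long the list is. Coefficients up to $(2n+3)^{2^n}$ suffice to describe $\mathsf P$ exactly.

We know of no earlier estimate of this ratio. A related problem is the distance of an approximately submodular function from submodular ones, for which [4] gives the bounds $\Omega(\sqrt n)$ and $O(n^2)$. There the violation of a single submodularity inequality is bounded. Here we must bound the total violation over a whole network.

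Our first construction uses a martingale that changes one coordinate at a time, in the spirit of [2], and a sum of waves of Weierstrass type. The second uses the familiar device of repeated doubling. Large coefficients are known to occur in zero-one systems in general [1]. In Theorem 2 they are needed even for a very rough approximation.

## 2. Basic concepts

### 2.1. Imsets

Let $|N|=n\ge2$. We work with real vectors indexed by the power set $\mathcal P(N)$, and $\delta_S$ denotes a basic vector. For disjoint $A,B,C\subseteq N$ put
$$u_{\langle A,B|C\rangle}=\delta_{A\cup B\cup C}+\delta_C-\delta_{A\cup C}-\delta_{B\cup C}.$$
If $A=\{i\}$ and $B=\{j\}$, this imset is *elementary*. We then call $i,j$ its *labels*, $C\cup\{i,j\}$ its *top*, $C$ its *bottom*, and the other two sets its *middle sets*. Elementary imsets span the cone $\mathcal R(N)$.

A function $m$ is *supermodular* if $\langle m,e\rangle\ge0$ for all elementary $e$, and *modular* if equality always holds. The indicators $m^{T\uparrow}$ of the supersets of $T$ and $m^{T\downarrow}$ of the subsets of $T$ are supermodular. With $m_*(S)=\binom{|S|}2$, the *degree* of $u$ is $\deg(u)=\langle m_*,u\rangle$. Elementary imsets have degree 1.

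### 2.2. Standard imsets

The standard imset of an acyclic directed graph $G$ over $N$ is
$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\{\delta_{\mathrm{pa}(i)}-\delta_{\{i\}\cup\mathrm{pa}(i)}\}.$$
Fix an ordering consonant with $G$, and let $J_i$ be the set of predecessors of $i$ that are not its parents. Telescoping gives
$$u_G=\sum_{i\in N}u_{\langle i,J_i|\mathrm{pa}(i)\rangle}.\tag{1}$$
The $i$-th term is a sum of elementary imsets, one with labels $i,j$ for each $j\in J_i$; cf. [11, Lemma 2]. Hence $\deg(u_G)$ is the number of arrows missing from $G$.

Every $u_{\langle A,B|C\rangle}$ is standard. To see this, order the variables as $C,A,B$ followed by the rest, and delete from the full graph all arrows from $A$ to $B$. Since $0\in\mathsf P$, a conical combination of standard imsets with coefficient sum at most $\lambda$ lies in $\lambda\mathsf P$.

We call $G$ *compatible* with $u\in\mathcal R(N)$ if $u-\varepsilon u_G\in\mathcal R(N)$ for some $\varepsilon>0$. This is the independence implication of [9]. Only compatible graphs can occur in a conical combination that equals $u$.

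### 2.3. Linear constraints and their gap

Let $\mathsf P_0$ be the polyhedron given by the constraints from [11]:

- **(A)** $\sum_Su(S)=0$, and $\sum_{S\ni i}u(S)=0$ for every $i\in N$;
- **(B)** $\langle m,u\rangle\ge0$ for every supermodular $m$;
- **(C)** $\sum_{S\in\mathcal A}u(S)\le1$ for every non-empty class $\mathcal A$ of non-empty sets closed under supersets.

By Farkas' lemma, (A) and (B) define $\mathcal R(N)$.

For $M\ge1$, let $\mathsf P_M$ be given by (A), (B) and all inequalities $\langle o,u\rangle\le\theta$ valid for $\mathsf P$ in which $o$ has integer components in $[-M,M]$. No bound is placed on the coefficients in (B). As (C) is valid for $\mathsf P$ [11, Lemma 1], we have $\mathsf P\subseteq\mathsf P_M\subseteq\mathsf P_0$.

For a polytope $\mathsf P'\supseteq\mathsf P$ define
$$\operatorname{gap}(\mathsf P')=\sup_t\ \frac{\min_{u\in\mathsf P'}\langle t,u\rangle}{\min_{u\in\mathsf P}\langle t,u\rangle},$$
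where $t$ ranges over the vectors for which the denominator is negative. We use the following criterion:
$$\langle f,\cdot\rangle\le\beta\text{ on }\mathsf P,\quad u\in\mathsf P'\cap\mathcal R(N),\quad\langle f,u\rangle>0\quad\Longrightarrow\quad\operatorname{gap}(\mathsf P')\ge\frac{\langle f,u\rangle}\beta.\tag{2}$$
Indeed, $f$ is then positive on some elementary imset, so one may take $t=-f$.

**Lemma 1** (*upper bounds*). *One has $\mathsf P_0\subseteq\binom n2\mathsf P$, and hence $\operatorname{gap}(\mathsf P_0)\le\binom n2$. If $M\ge(2n+3)^{2^n}$, then $\mathsf P_M=\mathsf P$.*

**Proof.** Any $u\in\mathsf P_0$ is a conical combination of elementary imsets with coefficient sum $\deg(u)$. Since $m_*=\sum_{|T|=2}m^{T\uparrow}$, condition (C) gives $\deg(u)\le\binom n2$.

On the subspace (A), use the coordinates $u(S)$ with $|S|\ge2$. Each such $S$ is the top of an elementary imset, so $\mathsf P$ has full dimension there. By Cramer's rule, the coefficients of a facet can be taken, up to sign, as minors of order less than $2^n$ of a matrix with rows $(1,u_G)$. These rows have norm at most $2n+3$. Hadamard's inequality finishes the proof. □

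## 3. A distant point satisfying the conjectured constraints

### 3.1. Imsets with thin support

Call $H:\mathcal P(N)\to\mathbb R$ a *height* if $H(S\cup\{i\})\ge H(S)+1$ whenever $i\notin S$. For $K\ge1$, the class $\{S;\ |H(S)|\le K\}$ will be called a *$K$-layer*.

**Lemma 2** (*thin support*). *Suppose that $u\in\mathcal R(N)$ vanishes outside a $K$-layer. Then every graph compatible with $u$ misses at most $4K^2$ arrows. Moreover, there is $f$ with $\langle f,\cdot\rangle\le4K^2$ on $\mathsf P$ and $\langle f,u\rangle=\deg(u)$.*

**Proof.** The function
$$g=\sum_{H(T)>K}m^{T\uparrow}+\sum_{H(T)<-K}m^{T\downarrow}$$
is supermodular, takes integer values and vanishes on the layer. Thus $\langle g,u\rangle=0$, and $\langle g,u_G\rangle=0$ for every compatible $G$.

Let $G$ be any graph with $\langle g,u_G\rangle=0$. Then each summand of $g$ is orthogonal to each term of (1). Suppose $J_i\ne\emptyset$, and let $U_i$ consist of $i$ and its predecessors. Both $m^{U_i\uparrow}$ and $m^{\mathrm{pa}(i)\downarrow}$ have scalar product 1 with the $i$-th term. Neither can occur in $g$, so
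$$-K+|J_i|+1\le H(\mathrm{pa}(i))+|J_i|+1\le H(U_i)\le K.$$
Hence $|J_i|\le2K$. The sets $U_i$ are strictly nested, so at most $2K$ nodes have $J_i\ne\emptyset$. Therefore $\deg(u_G)\le4K^2$.

Put $f=m_*-n^2g$. If $\langle g,u_G\rangle=0$, then $\langle f,u_G\rangle\le4K^2$. Otherwise $\langle g,u_G\rangle\ge1$, and $\langle f,u_G\rangle<0$. □

### 3.2. A martingale in a thin layer

We now need a random walk that stays in a layer for a long time. A layer defined by cardinality is left after about $K^2$ steps. We therefore corrugate the layer at every scale, and steer the walk by choosing which coordinate moves.

**Lemma 3** (*confinement*). *Let $n$ be sufficiently large, $\ell=\lceil\log_2n\rceil$ and $K=500\ell^2$. There exist a finite set $I$, an integer $b$ with $2b|I|\le n$, a function $\psi:\mathbb Z^I\to\mathbb R$, and a process $x(0),\dots,x(\tau)$ in $\mathbb Z^I$ with a fixed start and a bounded stopping time $\tau$, such that:*

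1. *$\psi(-x)=-\psi(x)$, and $\psi(x+\mathbf e_a)\ge\psi(x)+1$ for each unit vector $\mathbf e_a$;*
2. *each step selects some $a\in I$ and then adds $\pm\mathbf e_a$ with a fresh fair sign;*
3. *$x(t)\in[-b,b]^I$ and $|\psi(x(t))|\le K$ for all $t\le\tau$;*
4. *$\mathbb E\tau=\Omega(n^2/\ell^6)$.*

**Proof.** Let $h$ be the largest integer with $72K\ell\cdot10^h\le n$. Then $1\le h\le\ell$. Put
$$s_j=10^{j-1},\qquad b=3\cdot10^h,\qquad\Theta=100^h=\Omega(n^2/\ell^6).$$
Let $I$ be the disjoint union of *levels* $I_1,\dots,I_h$, each of size $12K$, and put $I_{h+1}=\emptyset$. Then $2b|I|\le n$. Define
$$p_j(z)=s_j\sin\frac{\pi z}{2s_j},\qquad\psi(x)=\sum_{j=1}^h\sum_{a\in I_j}\bigl(3x_a+p_j(x_a)\bigr).$$
Since $|p_j'|\le\pi/2$, raising a coordinate by 1 raises $\psi$ by an amount between 1 and 5. This gives the first claim.

*The process.* A coordinate $a\in I_j$ is at a *peak* if $p_j(x_a)=s_j$, and at a *trough* if $p_j(x_a)=-s_j$. Initially half of the coordinates of $I_j$ equal $s_j$, and the others equal $-s_j$.

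A *trip* at level $j$ is made by one coordinate of $I_j$. It has sign $\varepsilon=+1$ if it starts at a trough, and $\varepsilon=-1$ if it starts at a peak. It ends when the displacement $y$ from the starting point satisfies $|y|=2s_j$, so it leads from a trough to a peak or conversely. At most one trip is in progress at each level.

For $a\in I_j$ put
$$q_a=\begin{cases}\varepsilon\left(\dfrac{y^2}{2s_j}-s_j\right)&\text{if $a$ is on a trip,}\\[2mm]p_j(x_a)&\text{otherwise.}\end{cases}$$
The two expressions agree at the start and at the end of a trip, and $|q_a|\le s_j$ always. For $1\le j\le h+1$ put
$$Y_j=3\sum_{a\in I}x_a+\sum_{a\in I_j}q_a+\sum_{k>j}\sum_{a\in I_k}p_k(x_a).$$
All $Y_j$ vanish initially, and $|\psi-Y_1|\le2$.

Before each step, every level $j\le h$ without a trip in progress starts one, using its first suitable coordinate. The sign is $-1$ if $Y_j>0$, and $+1$ otherwise. If there is no suitable coordinate, the process is *blocked* and remains constant. Otherwise a level is chosen uniformly at random, and its travelling coordinate changes by a fair $\pm1$.

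*The drift.* Let $\gamma_j(t)$ be the conditional mean of $Y_j(t+1)-Y_j(t)$ given the past. Clearly $\gamma_{h+1}=0$. For $j\le h$, let $\varepsilon_j$ be the sign of the current trip at level $j$. The mean change of $Y_j$ caused by a move at level $k$ is

- zero if $k<j$;
- $\varepsilon_j/(2s_j)$ if $k=j$;
- at most $\frac12\sup|p_k''|=\pi^2/(8s_k)$ in absolute value if $k>j$.

Since $\sum_{k>j}\pi^2/(8s_k)<1/(6s_j)$, before blocking we have
$$\frac1{3hs_j}\le\varepsilon_j\gamma_j(t)\le\frac2{3hs_j}.\tag{3}$$
A step changes $Y_j$ by at most 5. Hence $W_j(t)=Y_j(t)-\sum_{t'<t}\gamma_j(t')$ is a martingale whose increments have absolute value at most 6.

*A good event.* Consider the following conditions:

- (a) $|W_j(t)-W_j(t')|\le24\sqrt{\ell(t-t')}$ for all $j\le h+1$ and $t'<t\le\Theta$;
- (b) for each $j$, every trip at level $j$ that starts before time $\Theta$ ends, or is cut off by blocking, within $32h\ell s_j^2$ steps;
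- (c) $\|x(t)-x(0)\|_2^2<4\Theta$ for all $t\le\Theta$.

By Azuma's inequality [3], a sum of $r$ martingale increments bounded by 6 exceeds $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(72r))$. So each of the at most $n^5$ conditions in (a) fails with probability at most $2e^{-8\ell}\le2n^{-8}$.

During a trip, $y^2$ grows by $1/h$ per step on average and never exceeds $4s_j^2$. From any state, the expected remaining duration is thus at most $4hs_j^2$. It exceeds $8hs_j^2$ with probability at most $1/2$. Repeating this estimate $4\ell$ times shows that a trip violates (b) with probability at most $n^{-4}$. There are at most $n^3$ choices of a level and a starting time.

Finally, $\|x(t)-x(0)\|_2^2$ is a submartingale with mean at most $\Theta$ for $t\le\Theta$. By Doob's inequality, (c) fails with probability at most $1/4$. For large $n$, all three conditions therefore hold with probability at least $1/2$.

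*Behaviour on the good event.* We claim that, up to and including the earlier of time $\Theta$ and the blocking time,
$$|Y_j(t)|\le464\ell^2s_j\qquad(1\le j\le h+1).\tag{4}$$
For $j=h+1$ this follows from (a), because $\sqrt\Theta=s_{h+1}$.

Let $j\le h$ and $Y_j(t)>0$. Let $t'$ be the last earlier time with $Y_j(t')\le0$, and put $r=t-t'$. All trips at level $j$ started after $t'$ and before $t$ have sign $-1$. By (b), at most $32h\ell s_j^2$ of these $r$ steps have $\varepsilon_j=+1$. Now (3) and (a) give
$$Y_j(t)\le24\sqrt{\ell r}-\frac r{3hs_j}+32\ell s_j\le432h\ell s_j+32\ell s_j,$$
where the last step is the inequality of arithmetic and geometric means. The case $Y_j(t)<0$ is symmetric. This proves (4).

Blocking at level $j$ would mean $|\sum_{a\in I_j}q_a|=12Ks_j=6000\ell^2s_j$. However,
$$\sum_{a\in I_j}q_a=Y_j-Y_{j+1}+\sum_{a\in I_{j+1}}\bigl(q_a-p_{j+1}(x_a)\bigr),$$
and the last sum has at most one non-zero term. By (4), the right-hand side has absolute value at most $(5104\ell^2+20)s_j$. So no blocking occurs up to time $\Theta$. Moreover, (4) gives $|\psi|\le464\ell^2+2\le K-5$, and (c) gives $|x_a|<b$ for all $a$.

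*Stopping.* Let $\tau$ be the first time at which $t=\Theta$, or the process is blocked, or $|\psi|>K-5$, or some $|x_a|=b$. The third claim then holds for every outcome. On the good event $\tau=\Theta$, so $\mathbb E\tau\ge\Theta/2$. □

### 3.3. The gap of the conjectured polytope

**Lemma 4** (*from the walk to an imset*). *For sufficiently large $n$ there exist a set $V$ with $|V|\le n$ and probability vectors $\mu_0,\mu_1$ on $\mathcal P(V)$ with the following properties. Both are invariant under $S\mapsto V\setminus S$. Both vanish outside one $K$-layer, where $K=O(\log^2n)$. The difference $u=\mu_1-\mu_0$ lies in $\mathcal R(V)$ and has degree $\Omega(n^2/\log^6n)$.*

**Proof.** Apply Lemma 3, and let $V$ be a disjoint union of blocks $V_a$, $a\in I$, of size $2b$. The *type* of $S\subseteq V$ is the vector with components $|S\cap V_a|-b$. Applying $\psi$ to the type defines a height.

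Let $\nu_x$ be the uniform probability vector on the sets of type $x$. Complementation maps $\nu_x$ to $\nu_{-x}$. If $|x_a|<b$, then
$$\nu_{x+\mathbf e_a}+\nu_{x-\mathbf e_a}-2\nu_x=\mathbb E\,u_{\langle i,j|C\rangle},$$
where $C$ has law $\nu_{x-\mathbf e_a}$ and $(i,j)$ is a uniform pair of distinct elements of $V_a\setminus C$.

Summing over the steps shows that $\mathbb E\nu_{x(\tau)}-\nu_{x(0)}$ lies in $\mathcal R(V)$ and has degree $\mathbb E\tau/2$. The same holds for the reflected process $-x(t)$, which stays in the same layer because $\psi$ is odd. Take
$$\mu_0=\tfrac12(\nu_{x(0)}+\nu_{-x(0)}),\qquad\mu_1=\tfrac12\,\mathbb E(\nu_{x(\tau)}+\nu_{-x(\tau)}).\qquad\square$$

**Theorem 1.** *For all sufficiently large $n$, there is a point $u$ satisfying (A)–(C) with $\deg(u)=\Omega(n^2/\log^6n)$ such that every graph compatible with $u$ misses $O(\log^4n)$ arrows. Moreover,*
$$\Omega\Bigl(\frac{n^2}{\log^{10}n}\Bigr)\le\operatorname{gap}(\mathsf P_0)\le\binom n2.$$

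**Proof.** Take $V\subseteq N$ and $u$ from Lemma 4, and extend $u$ by zeros. Extend the height by $H(S\cap V)+|S\setminus V|$. Conditions (A) and (B) hold because $u\in\mathcal R(N)$. Condition (C) holds because $u\le\mu_1$ and $\mu_1$ is a probability vector. Now apply Lemma 2, criterion (2) and Lemma 1. □

**Remark.** The bound $O(\log^4n)$ is optimal up to the exponent: every $u\in\mathsf P_0$ has a compatible graph that misses at least $\log_2(1+\deg(u))$ arrows.

To see this, write $u$ as a positive combination of a set $\mathcal E$ of elementary imsets. Let $r(S)$ be the greatest length of a sequence in $\mathcal E$ in which each top lies in a middle set of the next imset and the last top lies in $S$. For $e\in\mathcal E$, the value of $r$ at the top exceeds its values at both middle sets, so $\langle2^r,e\rangle\ge1$. The function $2^r-1$ is a sum of $2^{r(N)}-1$ indicators of classes from (C). Hence $\deg(u)\le\langle2^r,u\rangle\le2^{r(N)}-1$.

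The tops and chosen middle sets of a longest sequence form a chain, so they are initial segments of one ordering. By (1), the sum of the sequence is the standard imset of a compatible graph with $r(N)$ missing arrows.

## 4. Additional constraints with bounded coefficients

The point from Theorem 1 is cut off by the inequality from Lemma 2, whose coefficients are $2^{O(n)}$. We now use extra variables to hide it from inequalities with far larger coefficients.

### 4.1. A doubling chain of elementary imsets

**Lemma 5** (*doubling*). *Let $r\ge1$, $|Z|\ge2r+6$ and $L=2^r-1$. There exist a set $\mathcal F$ of elementary imsets over $Z$, a class $\mathcal O\subseteq\mathcal P(Z)$, and sets $A,B,A^*\subseteq Z$ with the following properties.*

1. *For some coefficients with $\sum|\lambda_e|\le6$ and $\sum|\kappa_O|\le8$,*
$$\delta_A+\delta_B=2^{1-L}\delta_{A^*}+\sum_{e\in\mathcal F}\lambda_e\,e+\sum_{O\in\mathcal O}\kappa_O\,\delta_O.\tag{5}$$
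2. *There are functions $c,c'$ orthogonal to $\mathcal F$ and vanishing on $\mathcal O$, such that $c(A)=1$, $c'(A)=0$, and $0\le c(Y)\le c'(Y)$ for $Y\ne A$.*
3. *There is a function $g$ orthogonal to $\mathcal F$ with $\langle g,e\rangle>0$ for every elementary $e\notin\mathcal F$.*

**Proof.** Choose in $Z$ six special variables $x_0,y_0,z_0,x_1,y_1,z_1$, whose indices are read modulo 2, and $r$ disjoint pairs of other variables. Let $A_0,\dots,A_L$ be the sets consisting of all special variables and one member of each pair. List them in Gray code order, so that consecutive sets differ in exactly one pair.

For $0\le k<L$ put $T_k=A_k\cup A_{k+1}$, and define $i_k,j_k$ by $A_k=T_k-i_k$ and $A_{k+1}=T_k-j_k$. Here a minus sign denotes removal of an element. Write $e_k(v,w)$ for the elementary imset with top $T_k$ and labels $v,w$. Let $\mathcal F$ consist of
$$e_k(i_k,x_k),\ \ e_k(j_k,z_k)\quad(0\le k<L),\qquad e_k(i_k,y_k),\ \ e_k(x_k,y_k)\quad(1\le k<L).$$
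Let $\mathcal O$ consist of their bottoms and of the sets $T_k-z_k$. Put $A=A_0$, $B=T_0-x_0$ and $A^*=A_L$.

*Property 1.* Apart from three terms $\pm\delta_O$ in the first line and five in the second, all with $O\in\mathcal O$, we have
$$e_0(j_0,z_0)-e_0(i_0,x_0)\equiv\delta_A+\delta_B-\delta_{A_1},$$
$$e_k(j_k,z_k)+e_k(x_k,y_k)-e_k(i_k,x_k)-e_k(i_k,y_k)\equiv2\delta_{A_k}-\delta_{A_{k+1}}.$$
Multiply the second line by $2^{-k}$, sum over $1\le k<L$, and add the first line. This gives (5).

*Property 2.* Let both functions equal $2^k$ on $T_k$ and $A_{k+1}$ for $0\le k<L$. Let both equal $2^{k-1}$ on $T_k-x_k$ and $T_k-y_k$ for $1\le k<L$. Put $c(A)=c'(B)=1$, and let all remaining values be zero. Substitution shows that both are orthogonal to $\mathcal F$.

*Property 3.* Call a set *used* if it occurs in a member of $\mathcal F$. Used sets have sizes $r+5$, $r+6$ and $r+7$. We first check that an elementary imset whose four sets are used belongs to $\mathcal F$.

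Its top is some $T_k$. The only sets $A_l$ contained in $T_k$ are $A_k$ and $A_{k+1}$, and the tops have distinct non-special parts. So its labels are among $i_k,j_k,x_k,y_k,z_k$, with $y_k$ excluded for $k=0$. The label pairs not listed in $\mathcal F$ would give the bottoms
$$A_k\cap A_{k+1},\quad A_k-z_k,\quad A_{k+1}-x_k,\quad A_{k+1}-y_k,\quad T_k-x_k-z_k,\quad T_k-y_k-z_k.$$
Every used bottom has one of the forms $A_l-x_l$, $A_l-y_l$, $A_l-z_{l-1}$ or $T_l-x_l-y_l$. Since the special variables alternate with the parity of $l$, none of the six sets is used.

Let $g_0$ be 0 on used sets, $-1$ on unused sets of size $r+6$, and $+1$ on all other sets. Put
$$g(Y)=g_0(Y)+5\bigl(\max\{0,\ \bigl||Y|-r-6\bigr|-1\}\bigr)^2.$$
If the middle sets of $e$ have size $r+6$, then $\langle g,e\rangle$ counts the unused sets of $e$. It therefore vanishes exactly for $e\in\mathcal F$. For any other elementary $e$, the second summand contributes at least 5 and $g_0$ contributes at least $-4$. □

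### 4.2. The gap after adding constraints

**Theorem 2.** *For all sufficiently large $n$ and every $M$ with $1\le M\le2^{2^{n/3}}$,*
$$\Omega\Bigl(\frac{n^2}{\log^{10}n}\Bigr)\le\operatorname{gap}(\mathsf P_M)\le\binom n2,$$
*where the implied constant is absolute.*

**Proof.** The upper bound follows from Lemma 1. For the lower bound, apply Lemma 4 with $\lfloor n/4\rfloor$ in place of $n$, obtaining $V\subseteq N$ and $u=\mu_1-\mu_0$. Lemma 2, applied over $V$, gives $f$ and $\beta=O(\log^4n)$ such that
$$\langle f,u_{G'}\rangle\le\beta\ \text{ for all graphs $G'$ over $V$},\qquad\langle f,u\rangle=\Omega(n^2/\log^6n).\tag{6}$$
Apply Lemma 5 to $Z=N\setminus V$ with $r=\lfloor(|Z|-6)/2\rfloor\ge3n/8-4$. For large $n$,
$$2^L\ge2^{n+2}\,n!\,M.\tag{7}$$
For vectors $v$ over $V$ and $v'$ over $Z$, write $(v\otimes v')(S\cup Y)=v(S)v'(Y)$, where $S\subseteq V$ and $Y\subseteq Z$.

*A valid inequality.* Define
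$$F(S\cup Y)=c(Y)f(S)-K_1c'(Y)m_*(S)-K_2\,g(Y)-K_3\,|S|\,|Y|.$$
We choose the constants in turn, according to the labels of an elementary imset $e$ over $N$.

- Both labels lie in $V$. Then $e=e'\otimes\delta_Y$ and $\langle F,e\rangle=c(Y)\langle f,e'\rangle-K_1c'(Y)$. For $Y=A$ this equals $\langle f,e'\rangle\le\beta$. For $Y\ne A$ it is non-positive once $K_1\ge\beta$.
- Both labels lie in $Z$. Then $e=\delta_S\otimes e'$. The value $\langle F,e\rangle$ is zero if $e'\in\mathcal F$. Otherwise it is negative once $K_2$ is large. It does not depend on $K_3$.
- One label lies in each part. The last term of $F$ contributes $-K_3$, so $\langle F,e\rangle\le-n^2\beta$ once $K_3$ is large.

We claim that $\langle F,u_G\rangle\le\beta$ for every graph $G$ over $N$. Expand (1) into elementary imsets. If one of the third kind occurs, the total is negative.

Otherwise each $J_i$ lies in the same part as $i$. Only the nodes $i\in V$ with $\mathrm{pa}(i)\cap Z=A$ can then contribute positively. Take the full graph over $V$ in the induced ordering, and delete the arrows from $J_i$ to $i$ for these nodes. Call the result $G'$. By (1), their total contribution is $\langle f,u_{G'}\rangle\le\beta$. This proves the claim.

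*A violating point.* For $k=0,1$, invariance under complementation gives
$$\rho_k:=\tfrac12(\delta_V+\delta_\emptyset)-\mu_k=\tfrac12\sum_{S\subseteq V}\mu_k(S)\,u_{\langle S,V\setminus S|\emptyset\rangle}.$$
Thus $u=\rho_0-\rho_1$, $\|\rho_k\|_1\le2$, and $\rho_k\otimes\delta_Y\in\frac12\mathsf P$ for every $Y\subseteq Z$. Multiplying (5) by $\rho_1$ yields
$$\rho_1\otimes\delta_A+\rho_1\otimes\delta_B=2^{1-L}\rho_1\otimes\delta_{A^*}+v^+-v^-.\tag{8}$$
Here $v^+$ and $v^-$ are conical combinations of the imsets
$$\delta_S\otimes e\quad(e\in\mathcal F),\qquad u_{\langle S,V\setminus S|O\rangle}\quad(O\in\mathcal O),$$
with total coefficient sum at most $2\cdot6+\frac12\cdot8=16$. All these imsets are standard. They are also orthogonal to $F$, the second kind because $S\mapsto F(S\cup O)$ is modular.

Put $w=u\otimes\delta_A+v^+$. Then
$$w\in\mathcal R(N),\qquad\langle F,w\rangle=\langle f,u\rangle.\tag{9}$$
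On the other hand, (8) gives
$$w=\bigl(\rho_0\otimes\delta_A+\rho_1\otimes\delta_B+v^-\bigr)-2^{-L}\bigl(2\rho_1\otimes\delta_{A^*}\bigr)=17p-2^{-L}p'\tag{10}$$
for some $p,p'\in\mathsf P$ with $\|p'\|_1\le4$.

*The point $w/18$ lies in $\mathsf P_M$.* It satisfies (A) and (B) by (9). Let $o$ have integer components in $[-M,M]$, and let $\theta$ be its maximum over $\mathsf P$. This is a non-negative integer. If $\theta=0$, then $o$ is non-positive on all elementary imsets, so $\langle o,w\rangle\le0$. If $\theta\ge1$, then (10) and (7) give
$$\langle o,w\rangle\le17\theta+4M\cdot2^{-L}\le18\theta.$$

Criterion (2), applied to $F$ and $w/18$, now gives $\operatorname{gap}(\mathsf P_M)\ge\langle f,u\rangle/(18\beta)$. The theorem follows from (6). □

### 4.3. Other encodings and actual databases

The size of a coefficient depends on the coordinates, and two other encodings are in common use. The *characteristic imset* [6] has components $1-\langle m^{T\uparrow},u_G\rangle$ for $|T|\ge2$. The *family-variable* vector $\eta_G$ [5,7] has a zero-one component for each node $i$ and each non-empty $C\subseteq N\setminus\{i\}$, indicating whether $\mathrm{pa}(i)=C$. There is an affine map $\Phi$ with $\Phi(\eta_G)=u_G$.

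**Corollary 1.** *Let $n$ be sufficiently large and $1\le M\le2^{2^{n/3}}$. Impose (A), (B) and all valid inequalities with integer coefficients in $[-M,M]$ in each of the three encodings. The resulting relaxation, mapped to standard imsets, has gap $\Omega(n^2/\log^{10}n)$.*

**Proof.** We show that $w/18$ remains feasible. An inequality for characteristic imsets becomes one for standard imsets with integer coefficients bounded by $2^nM$. By (7), the last step of the preceding proof still applies.

For family variables, choose convex combinations $\eta_p,\eta_{p'}$ of graph vectors that $\Phi$ maps to $p,p'$. Let $\bar\eta$ be the average of the vectors of all $n!$ full graphs. The affine combination
$$\eta=\tfrac1{18}\bigl(17\eta_p+(1+2^{-L})\bar\eta-2^{-L}\eta_{p'}\bigr)$$
satisfies $\Phi(\eta)=w/18$.

Consider a valid inequality with integer coefficients in $[-M,M]$ and the least possible right-hand side. Its slack at any graph is an integer between 0 and $2nM$. If some full graph has positive slack, then the slack at $\bar\eta$ is at least $1/n!$. By (7), the slack at $\eta$ is then non-negative.

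Otherwise the inequality is tight at all full graphs. By [5, Lemma 7], the slack of a valid inequality with this property is $\langle m,\Phi(\cdot)\rangle$ for a supermodular $m$. It is non-negative at $\eta$ by (9). □

The definition of the gap allows arbitrary vectors $t$. Lemma 6 in Appendix A shows that actual data vectors approximate every direction. The ratio defining the gap is continuous wherever its denominator is negative, so we obtain the following.

**Corollary 2.** *The lower bounds in Theorems 1 and 2 and in Corollary 1 remain true if $t$ ranges only over BIC data vectors of binary databases, with no restriction on their length.*

## 5. Conclusions

The constraints (A)–(C) identify the lattice points of $\mathsf P$ correctly [10]. As a bound on the improvement over the saturated model, however, their worst case is within a polylogarithmic factor of the elementary estimate $\binom n2$. No extension of the list changes this until its coefficients become doubly exponential in $n$. In particular, for large $n$ the conjecture of [11] cannot be repaired by constraints whose coefficients have polynomially many digits.

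These are asymptotic worst-case results, and we have not optimized the constants. They measure scores from the full graph, allow large parent sets, and place no bound on the length of the database. They do not predict the behaviour of solvers on typical data.

Two questions remain. Is $\operatorname{gap}(\mathsf P_0)$ of order exactly $n^2$? How large can the ratio be for databases whose length is polynomial in $n$?

## Appendix A. Data vectors of BIC

Let $D$ be a database of length $d$ over binary variables, and let $E_D(T)$ be the empirical entropy of the variables in $T$, in natural units. The Bayesian information criterion [8] is
$$\mathrm{BIC}(G,D)=-d\sum_i\bigl\{E_D(\{i\}\cup\mathrm{pa}(i))-E_D(\mathrm{pa}(i))\bigr\}-\frac{\ln d}2\sum_i2^{|\mathrm{pa}(i)|}.$$
It equals $t_D(N)-t_D(\emptyset)-\langle t_D,u_G\rangle$ for the data vector
$$t_D(T)=-d\,E_D(T)-\tfrac12\,2^{|T|}\ln d.$$
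Adding a modular function to $t_D$ has no effect on the subspace (A).

**Lemma 6** (*all directions occur*). *For fixed $N$ and any vector $t$, there exist $\kappa>0$ and binary databases $D_d$ of length $d$ such that $t_{D_d}/(\kappa\ln d)\to t$ modulo modular functions as $d\to\infty$.*

**Proof.** By Möbius inversion, write $t(T)=\sum_{S\subseteq T}\hat t(S)$. Choose $\kappa>0$ with $2\kappa|\hat t(S)|\le1$ for all $S$. For $|S|\ge2$ put
$$\theta_S=\sqrt{\frac{\ln d}d\bigl(1+2\kappa\hat t(S)\bigr)}.$$
For large $d$, the function $2^{-n}\bigl(1+\sum_{|S|\ge2}\theta_S\prod_{i\in S}\xi_i\bigr)$ is a probability distribution on $\xi\in\{-1,1\}^N$. Choose $D_d$ so that its empirical distribution is within $1/d$ of this one at every point.

Expand the entropy to second order about the uniform distribution. The products $\prod_{i\in S}\xi_i$ are orthonormal under that distribution, so
$$E_{D_d}(T)=|T|\ln2-\tfrac12\sum_{S\subseteq T,\,|S|\ge2}\theta_S^2+o(1/d).$$
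The last sum has $2^{|T|}-|T|-1$ terms. Hence, modulo modular functions,
$$t_{D_d}(T)=\kappa\ln d\sum_{S\subseteq T,\,|S|\ge2}\hat t(S)+o(1).$$
This sum differs from $t(T)$ by a modular function. □
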